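\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sign}{sign}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{Overconfidence in Bayesian Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the posterior distribution of the class labels in the stochastic block model, when the network was not generated by this model. We show that for any prior with a bounded number of classes, and any network with independent edges of comparable variances, two posterior draws disagree on a fraction of at most order $1/(s\sqrt{\lambda})$ of the pairs of nodes. Here $\lambda$ is the variance of a degree and $s$ is the separation of the fitted classes. No unique best-fitting partition needs to exist. The rate is exact on an open set of three-class models fitted with two classes. There the posterior settles on a partition that is partly noise, and credible balls have vanishing coverage for every target. We also find the order of the power to which the likelihood must be raised to remove this effect.
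\end{abstract}

\section{Introduction}
The stochastic block model (SBM) of Holland et al.\ (1983) divides the nodes of a network into classes, and lets the classes of two nodes determine the probability that they are joined. It is often fitted to networks that it did not generate. The fitted classes then serve as a summary of the network, and one would like to know how much of the summary would survive if the edges were observed anew.

The Bayesian approach, which goes back to Snijders and Nowicki (1997), appears well suited to this purpose. Van der Pas and van der Vaart (2016) showed that the posterior mode, which maximizes their Bayesian modularity, recovers all labels when the expected degree is of larger order than $\log^2 n$. Cerqueira and Leonardi (2023) reached logarithmic degrees for a closely related estimator, and Kleijn and van Waaij (2018) turned credible sets into confidence sets in the planted bisection model. These results assume that the model is correct.

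Our question combines two remarks of van der Pas and van der Vaart (2016). They fit both two and four classes to the karate club network, while doubting that its social groups are classes in the sense of the SBM. They also propose to use the posterior to quantify uncertainty about the labels. \emph{Can the posterior be uncertain about the labels because the model is wrong?} One might hope that a poorly fitting model leaves many partitions about equally plausible, and that the posterior spreads over them. Posteriors with several distant modes have indeed been reported for empirical networks (Peixoto, 2021).

The general theory of misspecification does not settle this. It places the posterior near the \emph{set} of best approximations to the truth (Berk, 1966; Kleijn and van der Vaart, 2006), which here may contain exponentially many partitions that are far apart. Among a fixed, finite number of equally wrong models the posterior tends to pick one at random, as a consequence of the central limit theorem (Yang and Zhu, 2018; Huggins and Miller, 2023). That argument does not apply to $K^n$ strongly dependent candidates.

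In this work we show that the answer is negative. Whatever the edge probabilities and the prior, the posterior can hesitate only between classes whose separation is comparable to the noise level. Above that level it commits to essentially one partition, whether or not this partition is reproducible. We give an explicit finite-sample bound, and show that its order in the degree and in the separation is attained by the usual conjugate prior. Related work on spin glasses and on tempering is discussed after the theorems.

Section~\ref{sec:model} sets out the notation, and Section~\ref{sec:main} contains the general bounds. Section~\ref{sec:application} applies them to a model with too few classes, where we obtain the matching lower bound and the consequences for credible sets. Section~\ref{sec:discussion} lists open points. The proofs are in the Appendix.

\section{The Network and the Fitted Model}\label{sec:model}
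We observe the symmetric adjacency matrix $A$ of a graph on $n$ nodes without self-loops. The variables $A_{ij}$, $i<j$, are independent, with arbitrary means $p_{ij}\in(0,1)$. If the $p_{ij}$ depend on latent variables, we condition on these. Put
\[
\lambda_n=(n-1)\min_{i<j}p_{ij}(1-p_{ij}).
\]
If the $p_{ij}$ are of a common order and bounded away from one, then $\lambda_n$ has the order of the expected degree.

The fitted model has as parameters a labelling $e\in\{1,\dots,K\}^n$ and a symmetric $K\times K$ matrix $P$ with entries in $(0,1)$. Let $n_a(e)$ be the number of nodes with label $a$. Let $n_{ab}(e)$ be the number of unordered pairs of nodes with labels $a$ and $b$, and $O_{ab}(e)$ the number of edges among these pairs. The likelihood is
\[
L(e,P)=\prod_{a\le b}P_{ab}^{O_{ab}(e)}(1-P_{ab})^{n_{ab}(e)-O_{ab}(e)}.
\]

We compare two labellings by the fraction of pairs that one of them joins and the other separates:
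\[
d(e,e')=\frac1{n^2}\,\#\bigl\{(i,k):\ \1\{e_i=e_k\}\ne\1\{e'_i=e'_k\}\bigr\}.
\]
This is the Rand distance, a metric on partitions. If $K=2$ and the labellings differ at a fraction $u$ of the nodes, then
\begin{equation}\label{eq:rand}
d(e,e')=2u(1-u).
\end{equation}

\section{The Spread of the Posterior}\label{sec:main}
We describe the prior in Section~\ref{sec:prior} and a measure of separation between fitted classes in Section~\ref{sec:sep}. The main theorem follows in Section~\ref{sec:results}.

\subsection{The prior}\label{sec:prior}
The prior $\Pi$ may be any probability distribution for $(e,P)$. Classes may be empty, so that a prior on the number of classes, with upper bound $K$, is included. By the \emph{conjugate prior} we mean the one of van der Pas and van der Vaart (2016). The labels are i.i.d.\ given class proportions with a $\mathrm{Dir}(\alpha,\dots,\alpha)$ distribution, and independently the $P_{ab}$, $a\le b$, are i.i.d.\ $\mathrm{Beta}(\beta_1,\beta_2)$. The constants $\alpha,\beta_1,\beta_2>0$ are fixed.

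A common precaution against misspecification is to temper the likelihood (Gr\"unwald and van Ommen, 2017). We therefore consider, for $\eta\in(0,1]$,
\[
d\Pi(e,P\mid A)\propto L(e,P)^\eta\,d\Pi(e,P).
\]
The ordinary posterior has $\eta=1$. Throughout, $(e,P)$ and $(e',P')$ are two draws from this distribution, independent given $A$. The symbols $\PP$ and $\E$ refer jointly to the network and the draws. Thus $\E\,d(e,e')$ is the expected spread of the posterior on partitions.

\subsection{Separation of the fitted classes}\label{sec:sep}
Fix any reference density $\rho\in(0,1)$. We place the fitted edge probabilities on a bounded scale, by defining $x_{ij}\in(0,1)$ through
\[
\logit x_{ij}=\eta\,\bigl(\logit P_{e_ie_j}-\logit\rho\bigr),\qquad 1\le i,j\le n.
\]
For $\eta=1$ and a sparse fit, $x_{ij}$ is approximately $P_{e_ie_j}/(P_{e_ie_j}+\rho)$. The \emph{separation} of the nodes $i$ and $k$ under $(e,P)$ is
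\[
s_{ik}=\frac1n\sum_{j=1}^n|x_{ij}-x_{kj}|.
\]
It vanishes if $e_i=e_k$. If the fitted probabilities are of order $\rho$ and bounded away from one, then $s_{ik}$ is of the order of $\eta$ times the average relative difference between the two fitted connection profiles. The separation depends only on the draw, and not on the truth.

\subsection{Concentration results and assumptions}\label{sec:results}
Let $I$ and $J$ be uniformly chosen nodes, independent of each other and of everything else, and set
\[
\eps_n=\sqrt{\frac{\log K+K^2/n}{\lambda_n}}.
\]

\begin{thm}[arbitrary networks]\label{thm:main}
For every $n\ge2$, every $K$, all edge probabilities $p_{ij}$, every prior, and all $\eta$ and $\rho$,
\begin{equation}\label{eq:main}
\E\bigl[s_{IJ}\,\1\{e'_I=e'_J\}\bigr]\le 21\,\eps_n .
\end{equation}
Consequently, for every $s>0$,
\begin{equation}\label{eq:main2}
\E\,d(e,e')\le\frac{42\,\eps_n}{s}+2\,\PP\bigl(e_I\ne e_J,\ s_{IJ}<s\bigr).
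\end{equation}
\end{thm}

In words, two nodes that one draw separates by much more than $\eps_n$ are almost never joined by another draw. The last term of \eqref{eq:main2} is the average of a quantity that can be read off from the posterior. For the conjugate prior it is negligible under a weak condition on the truth.

\begin{thm}[graphons]\label{thm:graphon}
Let $Z_1,Z_2,\dots$ be i.i.d.\ in a probability space $(\mathcal Z,\mu)$, and let $p_{ij}=\rho_nS(Z_i,Z_j)$, for a symmetric measurable function $S$ that is bounded away from zero and infinity. Assume either that $\rho_n\le1/2$ is constant with $\rho_n\sup S<1$, or that $\rho_n\to0$ and $n\rho_n\to\infty$. Fix $K\ge2$, and suppose that $\mathcal Z$ cannot be covered by $K-1$ measurable sets $U$ such that $S$ is almost everywhere constant on each $U\times U$. Then, for the conjugate prior, there is a constant $C$ such that for all large $n$ and all $\eta\in(0,1]$,
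\[
\E\,d(e,e')\le\frac{C}{\eta\sqrt{n\rho_n}}.
\]
\end{thm}

For $K=2$ the condition says only that $S$ is not constant. It holds for every $K$ in a degree-corrected SBM with continuously distributed degree parameters. It also holds in an SBM with at least $K$ classes, unless $S_{kk}=S_{kl}=S_{ll}$ for two of them. There is no assumption that the best $K$-class approximation is unique, or that it fits well.

Theorem~\ref{thm:main} applies to a network with dependent edges too, if it is recorded with independent errors. Suppose that every entry of an arbitrary random graph is flipped independently, with a probability between $v$ and $1/2$. Conditioning on the error-free graph gives the theorem with $\lambda_n\ge(n-1)v/2$.

For fixed $K$ the scale $\eps_n\asymp\lambda_n^{-1/2}$ is the natural limit. At this separation the labels of a correctly specified model cannot be recovered consistently (Zhang and Zhou, 2016), and the posterior is rightly diffuse. The theorem shows that misspecification cannot produce uncertainty at any larger separation.

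The idea of the proof comes from spin glasses. There Gaussian integration by parts shows that two samples at low temperature have overlap close to one; see Aizenman et al.\ (1987), and Bates and Chatterjee (2020) for general Gaussian systems. A related identity for Gibbs posteriors is given by Aminian et al.\ (2021). The direct analogue in our setting bounds the average posterior variance of the $x_{ij}$ by a multiple of $\eps_n$. This resolves only separations above $\sqrt{\eps_n}$. We reach $\eps_n$ by integrating by parts against the \emph{ranks} of the fitted probabilities. This requires an inequality for Bernoulli variables with a general test function, Lemma~\ref{lem:parts}, which involves three posterior draws.

\section{Application}\label{sec:application}
We now show that the rate in Theorem~\ref{thm:main} is attained, and that the certainty of the posterior can be unfounded. We introduce the example in Section~\ref{sec:example} and state the result in Section~\ref{sec:credible}.

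\subsection{Three classes fitted with two}\label{sec:example}
Let $Z_1,\dots,Z_n$ be i.i.d.\ on $\{1,2,3\}$ with probabilities $\pi$, and let
\[
p_{ij}=\rho_n\bigl(1+\delta_nB_{Z_iZ_j}\bigr).
\]
The symmetric matrix $B$ and the vector $\pi$ are fixed and close to
\[
B_0=\begin{pmatrix}-1&1&0\\ 1&-1&0\\ 0&0&2\end{pmatrix},\qquad \pi_0=\Bigl(\frac25,\frac25,\frac15\Bigr).
\]
Thus two large groups prefer each other, and a small group prefers itself. We fit $K=2$ classes with the conjugate prior. The signal-to-noise ratio is measured by
\[
\sigma_n=\delta_n\sqrt{n\rho_n}.
\]
To judge reproducibility, let $\tilde A$ be a second network on the same nodes, with the same distribution as $A$ and independent of it given $Z$. Let $\tilde e$ be a draw from its posterior.

\subsection{Credible sets and tempering}\label{sec:credible}
A \emph{credible ball} is a $d$-ball of smallest radius among those with posterior mass at least a fixed level $\ell\in(0,1)$; compare Wade and Ghahramani (2018).

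\begin{thm}[sharpness and overconfidence]\label{thm:example}
There exist $\delta_0>0$ and a neighbourhood of $(B_0,\pi_0)$ on which the following holds. Let $\rho_n\in(0,1/2]$ and $\delta_n\in(0,\delta_0]$ be convergent sequences, possibly with limit zero, and let $\eta_n\in(0,1]$ satisfy $\eta_n\sigma_n^2\to\infty$. Up to an exchange of the labels and up to $o_P(n)$ nodes, a posterior draw gives label 1 to the first group, label 2 to the second group, and label 1 to a fraction $t$ of the third group. The constant $t\in[1/3,2/3]$ does not depend on $(\eta_n)$. Put $u^*=2\pi_3t(1-t)$ and $d^*=2u^*(1-u^*)$.
\begin{enumerate}
\item[(i)] We have $d(e,\tilde e)\to d^*$ in probability.
\item[(ii)] If $\eta_n\sigma_n\to\infty$, then
\[
\E\,d(e,e')\asymp\frac1{\eta_n\sigma_n}.
\]
Moreover, let $e^\circ\in\{1,2\}^n$ be any labelling that is independent of $A$ given $Z$. The probability that a credible ball contains $e^\circ$ tends to zero, even if its radius is multiplied by a factor $1\le M_n=o(\eta_n\sigma_n)$.
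\item[(iii)] If $\eta_n\sigma_n\to0$, then $d(e,e')\to d^*$ in probability.
\end{enumerate}
\end{thm}

The separation of the fitted classes is here of order $s=\eta_n\delta_n$, so that the order in (ii) is $\eps_n/s$. For the ordinary posterior this shows that \eqref{eq:main2} is sharp throughout the range $\lambda_n^{-1/2}\ll s\le\delta_0$. With $\delta_n$ constant it shows that Theorem~\ref{thm:graphon} is sharp.

At $(B_0,\pi_0)$ symmetry gives $t=1/2$. Two copies of the network then lead to partitions that differ at ten percent of the nodes, although each ordinary posterior is sure of all but a vanishing fraction. The draws do lie near the set of best-fitting partitions. The error is that the posterior singles out one small part of this set. The target $e^\circ$ may be any function of the true labels, or the posterior mode computed from $\tilde A$. No exact tie between parameters is involved, since the conclusion holds on an open set.

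No fixed power $\eta>0$ removes the overconfidence. In the window $\sigma_n^{-2}\ll\eta_n\ll\sigma_n^{-1}$, on the other hand, the tempered posterior still finds the two large groups, and by (i) and (iii) its spread equals the variation between copies of the network. Tempering has been proposed for misspecified latent space models by Labarthe (2026). For the Gibbs distribution of the Newman--Girvan modularity, Zhang and Moore (2014) used the cavity method to locate a spin glass transition at an inverse temperature of order $\lambda_n^{-1/2}$. This agrees with our critical power when $\delta_n$ is constant.

The example rests on a best fit that divides a true group. This possibility is not new: Geiger and Amjad (2016) found numerically that soft clusterings can beat hard ones for a related criterion. Wang and Bickel (2017) argued by convexity that underfitting merges groups, but Cerqueira et al.\ (2026) pointed out that the convexity does not hold in general. Our contribution concerns the behaviour of the posterior in this situation.

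\section{Discussion}\label{sec:discussion}
A concentrated posterior on partitions is not evidence that the partition is reproducible. For well-separated fitted classes and large degrees, concentration occurs regardless of the truth.

Several points remain open. Our lower bound is for two fitted classes, and we have not shown that the dependence of $\eps_n$ on $K$ is optimal. The critical case $\eta_n\sigma_n\asymp1$ is not described. We also do not know whether, under misspecification, the posterior mode lies in the small ball that carries the posterior mass. Finally, Lemma~\ref{lem:parts} makes no use of the block structure, and may be useful for other fitted network models.

\appendix
\section{Proofs}
The three theorems are proved in order, each followed by its supporting lemmas.

\subsection{Arbitrary networks}
Let $(e'',P'')$ be a third posterior draw. Primes indicate at which draw a function is evaluated. Put
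\[
\xi_{ij}=\frac{A_{ij}-p_{ij}}{p_{ij}(1-p_{ij})}.
\]
A \emph{block array} is an array of the form $(M_{g_ig_j})_{i,j}$, for a labelling $g\in\{1,\dots,K\}^n$ and a symmetric matrix $M$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the centred rank of $x_{ij}$ within its column,
\[
T_{ij}=\frac1n\sum_{k=1}^n\sign(x_{ij}-x_{kj}),\qquad \sign(0)=0.
\]
Write $y_{ikj}=x_{ij}-x_{kj}$. By antisymmetry in $(i,k)$,
\[
\sum_{i,j}(T_{ij}-T'_{ij})(x_{ij}-x'_{ij})
=\frac1{2n}\sum_{i,k,j}(\sign y_{ikj}-\sign y'_{ikj})(y_{ikj}-y'_{ikj}).
\]
For all real $y$ and $y'$,
\[
(\sign y-\sign y')(y-y')\ge|y|\,\1\{y'=0\}+|y'|\,\1\{y=0\}.
\]
Furthermore, $e'_i=e'_k$ implies that $y'_{ikj}=0$ for every $j$, and likewise without primes. Taking expectations and using the symmetry between the two draws, we find
\begin{equation}\label{eq:rank}
2\sum_{i,j}\E\cov(T_{ij},x_{ij}\mid A)\ge\sum_{i,k}\E\bigl[s_{ik}\1\{e'_i=e'_k\}\bigr].
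\end{equation}
As $(x_{ij})$ is symmetric, the left side does not change if we replace $T_{ij}$ by $(T_{ij}+T_{ji})/2$. For each $(e,P)$ this is a block array with entries in $[-1,1]$. By Lemma~\ref{lem:cov} the terms with $i\ne j$ have average at most $10\eps_n$. Each of the $n$ diagonal terms is at most $1/2$. Hence the left side of \eqref{eq:rank} is at most $n^2(20\eps_n+1/n)$. Since $\lambda_n\le n$, we have $1/n\le\eps_n$, and \eqref{eq:main} follows.

By symmetry $\E\,d(e,e')=2\,\PP(e_I\ne e_J,\,e'_I=e'_J)$. Split this event according to whether $s_{IJ}<s$, and apply Markov's inequality with \eqref{eq:main} to the other part. This gives \eqref{eq:main2}.
\end{proof}

\begin{lem}\label{lem:parts}
For every $i<j$ and every measurable function $T$ of $(e,P)$ with $|T|\le1$,
\[
\E\cov(T,x_{ij}\mid A)\le\E\Bigl[\xi_{ij}\bigl(T\,x'_{ij}(1-x''_{ij})+3x_{ij}\bigr)\Bigr].
\]
\end{lem}

\begin{proof}
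Fix all edges except $A_{ij}$, and write $x=x_{ij}$. Let $\Pi_0$ and $\Pi_1$ be the posteriors for $A_{ij}=0$ and $A_{ij}=1$, and denote integrals by $\Pi_ag$. By the definition of $x$, the density $d\Pi_1/d\Pi_0$ is proportional to $x/(1-x)$. We can therefore define a probability measure by $d\Pi_*\propto d\Pi_0/(1-x)$. With $m=\Pi_*x$,
\[
d\Pi_1=\frac xm\,d\Pi_*,\qquad d\Pi_0=\frac{1-x}{1-m}\,d\Pi_*,\qquad \Pi_*=m\Pi_1+(1-m)\Pi_0.
\]
Hence, for every bounded function $g$,
\begin{equation}\label{eq:tilt}
\Pi_1g-\Pi_0g=\frac{\Pi_*[g(x-m)]}{m(1-m)}.
\end{equation}
Put $m_a=\Pi_ax$ and $D=m_1-m_0$. We apply \eqref{eq:tilt} three times.

The choice $g=x-m$ gives $D=\Pi_*(x-m)^2/(m(1-m))\ge0$. Since $\Pi_*$ is a mixture of $\Pi_0$ and $\Pi_1$, also $m_0\le m\le m_1$.

The choice $g=T(x-m)$ gives $|\Pi_1g-\Pi_0g|\le D$, whence $\Pi_ag\le\Pi_*g+D$. Thus, for $a=0,1$,
\[
\cov_{\Pi_a}(T,x)=\Pi_a[T(x-m)]-(m_a-m)\Pi_aT\le\Pi_*[T(x-m)]+2D.
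\]

Finally, the choice $g=T$ gives
\[
\Pi_*[T(x-m)]=m(1-m)(\Pi_1T-\Pi_0T)\le m_1(1-m_1)\Pi_1T-m_0(1-m_0)\Pi_0T+D,
\]
because $m\mapsto m(1-m)$ has Lipschitz constant one.

Set $\Psi_a=m_a(1-m_a)\Pi_aT+3m_a$. We have shown that $\cov(T,x\mid A)\le\Psi_1-\Psi_0$ for either value of $A_{ij}$. The variable $\xi_{ij}$ equals $1/p_{ij}$ with probability $p_{ij}$, and $-1/(1-p_{ij})$ otherwise. So $\Psi_1-\Psi_0$ is the expectation of $\xi_{ij}\Psi_{A_{ij}}$ given the other edges. Moreover, $\Psi_{A_{ij}}$ is the expectation of $Tx'(1-x'')+3x$ given $A$.
\end{proof}

\begin{lem}\label{lem:cov}
Suppose that $(T_{ij})$ is a measurable function of $(e,P)$ whose values are block arrays with entries in $[-1,1]$. Then, with $N=\binom n2$,
\[
\frac1N\sum_{i<j}\E\cov(T_{ij},x_{ij}\mid A)\le10\,\eps_n.
\]
\end{lem}

\begin{proof}
We may assume that $\eps_n\le1/10$. Let $v=\lambda_n/(n-1)$. The $\xi_{ij}$ are independent and centred, with absolute values and variances at most $1/v$. For a finite set $\mathcal G$ of arrays with entries in $[-1,1]$, the maximal form of Bernstein's inequality (Boucheron et al., 2013, Corollary~2.6 and Theorem~2.10) gives
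\[
\E\max_{G\in\mathcal G}\frac1N\sum_{i<j}\xi_{ij}G_{ij}\le\sqrt{\frac{2\log|\mathcal G|}{Nv}}+\frac{\log|\mathcal G|}{3Nv}.
\]
The number of block arrays with entries in a given two-point set is at most $\exp(H)$, for $H=n\log K+K^2$. Note that $H/(Nv)=2\eps_n^2$.

Sum Lemma~\ref{lem:parts} over $i<j$. For fixed labellings, $\sum\xi_{ij}T_{ij}x'_{ij}(1-x''_{ij})$ is affine in each of the three underlying matrices. It is therefore at most its maximum over matrices whose entries are endpoints of their ranges. This is a maximum over at most $\exp(3H)$ arrays. Similarly, $\sum\xi_{ij}x_{ij}$ is at most a maximum over $\exp(H)$ arrays. The left side of the lemma is thus at most
\[
\bigl(\sqrt{12}\,\eps_n+2\eps_n^2\bigr)+3\bigl(2\eps_n+\tfrac23\eps_n^2\bigr)\le10\,\eps_n.\qedhere
\]
\end{proof}

\subsection{Graphons}
From now on $K$ is fixed, the prior is conjugate, $n$ is large, and the reference density is $\rho=\rho_n$. We write $c$ and $C$ for positive constants that do not depend on $n$ or $\eta$. In both remaining theorems there is a constant $c_0>0$ with
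\begin{equation}\label{eq:comparable}
c_0\rho\le p_{ij}\le\min(\rho/c_0,\,1-c_0),\qquad \rho\le1/2,\qquad n\rho\to\infty.
\end{equation}
In particular $\eps_n\asymp(n\rho)^{-1/2}$. Let $\hat P_{ab}(e)=O_{ab}(e)/n_{ab}(e)$, and let $\bar P_{ab}(e)$ be the average of the $p_{ij}$ over the same pairs. Both are set to $\rho$ if $n_{ab}(e)=0$. With $\KL$ the Kullback--Leibler divergence between Bernoulli distributions, define
\begin{align*}
\theta_{ij}(e)&=\logit\bar P_{e_ie_j}(e)-\logit\rho,\\
h(e)&=\sum_{a\le b}n_{ab}(e)\,\KL\bigl(\bar P_{ab}(e)\,\|\,\rho\bigr),\qquad
W(e)=\sum_{i<j}(A_{ij}-p_{ij})\,\theta_{ij}(e).
\end{align*}
Lemma~\ref{lem:expansion} identifies $h$ and $W$ as the signal and the noise in the log posterior, and defines the event $\Omega$ used below.

\begin{proof}[Proof of Theorem~\ref{thm:graphon}]
Let $\chi(u)=\lim_n\KL(\rho_nu\,\|\,\rho_n)/\rho_n$. The convergence is uniform on $[\inf S,\sup S]$, and $\chi$ is smooth and strictly convex there. For measurable functions $r_1,\dots,r_k\ge0$ on $\mathcal Z$ with sum one, put
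\[
f_a=\int r_a\,d\mu,\qquad Q_{ab}=\frac1{f_af_b}\iint r_a(z)S(z,w)r_b(w)\,d\mu(z)\,d\mu(w),
\]
and let $M_k$ be the supremum of $\frac12\sum_{a,b}f_af_b\chi(Q_{ab})$. The map $(y,z)\mapsto z\chi(y/z)$ is Lipschitz on the cone where $y/z\in[\inf S,\sup S]$. Since $S$ defines a compact operator on $L_2(\mu)$, the criterion is weakly continuous in $r$, and the supremum is attained.

We first show that $M_K>M_{K-1}$. Suppose not, and take a maximizer with $K-1$ classes. For a measurable set $U$, split $r_a$ into $r_a\1_U$ and $r_a\1_{U^c}$. By Jensen's inequality the criterion strictly increases, unless all new block averages of positive weight equal the old ones. Hence, for every $U$ and every $a$ with $f_a>0$,
\[
\int_U\int_Ur_a(z)r_a(w)\bigl(S(z,w)-Q_{aa}\bigr)\,d\mu(z)\,d\mu(w)=0.
\]
By polarization the integral vanishes over every rectangle. So $S$ is almost everywhere constant on $\{r_a>0\}^2$. These $K-1$ sets $\{r_a>0\}$ cover $\mathcal Z$, contrary to the assumption.

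Let $h_k$ be the maximum of $h$ over labellings with at most $k$ classes. For every $\zeta>0$,
\[
\PP\bigl(|h_k/(n^2\rho)-M_k|>\zeta\bigr)=O(1/n).
\]
Indeed, suppose first that $S$ is a step function on a finite partition of $\mathcal Z$. Then $h(e)/(n^2\rho)$ is uniformly close to the criterion evaluated at the table of relative frequencies of labels against cells. The claim follows from continuity and Chebyshev's inequality for the cell frequencies. A general $S$ can be approximated in $L_1(\mu\times\mu)$ by a step function with the same bounds. By the Lipschitz property this changes $M_k$ by at most a multiple of the $L_1$-distance, and $h_k/(n^2\rho)$ by at most a multiple of its empirical version. The latter is a bounded $U$-statistic, with variance $O(1/n)$.

Thus, for some $\gamma>0$, we have $h_K-h_{K-1}\ge2\gamma n^2\rho$ outside an event of probability $O(1/n)$. We condition on such a $Z$. We may assume that $\eta\sqrt{n\rho}\ge1$, since otherwise there is nothing to prove. On $\Omega$ we have $\max|W|\le Cn\sqrt{n\rho}$. By Lemma~\ref{lem:expansion}, the labellings with $h(e)<h_{K-1}+\gamma n^2\rho$ then have posterior mass at most
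\[
K^n\exp\bigl(-\eta\gamma n^2\rho+C\eta n\sqrt{n\rho}+Cn\bigr)\le\exp(-n).
\]

Consider any other labelling, and two labels $a\ne b$ with $n_a\le n_b$. The number $h(e)$ is the maximum over $P$ of the expected log likelihood ratio of $(e,P)$ against the constant $\rho$. Give the nodes of class $a$ the label and the parameters $\bar P_{b\cdot}$ of class $b$. This yields a model with at most $K-1$ classes, so that
\begin{align*}
\gamma n^2\rho\le h(e)-h_{K-1}
&\le\sum_{l\ne a}n_an_l\,\KL(\bar P_{al}\|\bar P_{bl})+n_{aa}\KL(\bar P_{aa}\|\bar P_{bb})\\
&\le\frac C\rho\sum_ln_an_l(\bar P_{al}-\bar P_{bl})^2.
\end{align*}
In the last step we compared both $\bar P_{aa}$ and $\bar P_{bb}$ with $\bar P_{ab}$, and used $n_a\le n_b$. One term of the last sum is therefore at least $cn^2\rho^2$. This verifies the condition of Lemma~\ref{lem:separation}, with $\delta=1$ and $w=3\exp(-n)$.
\end{proof}

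\begin{lem}\label{lem:expansion}
Assume \eqref{eq:comparable}. Up to a term that is free of $e$,
\[
\log\Pi(e\mid A)=\log\Pi(e)+\eta\bigl(h(e)+W(e)\bigr)+\Delta(e),
\]
where $\max_e|\log\Pi(e)|\le Cn$ and $\E\max_e|\Delta(e)|\le Cn$. There is an event $\Omega$ of probability at least $1-2\exp(-n)$ on which
\[
\max_e|\Delta(e)|\le C(\eta n+\log n),\qquad \max_{e,a,b}\,n_{ab}|\hat P_{ab}-\bar P_{ab}|\le Cn\sqrt{n\rho}.
\]
\end{lem}

\begin{proof}
By conjugacy, with $\mathrm B$ the beta function,
\begin{equation}\label{eq:collapsed}
\Pi(e\mid A)\propto\Pi(e)\prod_{a\le b}\mathrm B\bigl(\eta O_{ab}+\beta_1,\ \eta(n_{ab}-O_{ab})+\beta_2\bigr).
\end{equation}
As in Lemma~3.1 of van der Pas and van der Vaart (2016) we apply Stirling's formula, here in the form $\log\Gamma(y+\beta)=y\log y-y+O(\log(y+2))$ for $y\ge0$. This gives the bound on $\log\Pi(e)$. It also shows that the logarithm of the product is $\eta\sum n_{ab}\KL(\hat P_{ab}\|\rho)+O(\log n)$, up to a term free of $e$. The identity
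\[
\KL(\hat p\|\rho)=\KL(\bar p\|\rho)+(\hat p-\bar p)(\logit\bar p-\logit\rho)+\KL(\hat p\|\bar p)
\]
now gives the expansion, with $|\Delta|\le C(\eta\Xi+\log n)$ for $\Xi=\max_{e,a,b}n_{ab}\KL(\hat P_{ab}\|\bar P_{ab})$.

Theorem~1 of Hoeffding (1963), which allows unequal means, gives $\PP(n_{ab}\KL(\hat P_{ab}\|\bar P_{ab})>y)\le2\exp(-y)$. By the union bound,
\[
\PP\bigl(\Xi>(n+2)\log K+y\bigr)\le2\exp(-y).
\]
Hence $\E\,\Xi\le Cn$. We take $\Omega=\{\Xi\le(n+2)\log K+n\}$. Finally, $\KL(p\|q)\ge(p-q)^2/(2\max(p,q))$ shows that $X=n_{ab}|\hat P_{ab}-\bar P_{ab}|$ satisfies $X^2\le2\Xi(n_{ab}\bar P_{ab}+X)$. This gives the last assertion.
\end{proof}

\begin{lem}\label{lem:separation}
Assume \eqref{eq:comparable}, fix $\kappa>0$, and let $\delta\in(0,1]$. Suppose that, with probability at least $1-w$, the draw $e$ has the following property: for all $a\ne b$ there is a label $l$ with $n_a,n_b,n_l\ge\kappa n$ and $|\bar P_{al}-\bar P_{bl}|\ge\kappa\delta\rho$. Then, with $C$ independent of $\delta$,
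\[
\E\,d(e,e')\le2w+\frac C{\eta\delta\sqrt{n\rho}}.
\]
\end{lem}

\begin{proof}
We may assume that $\eta\delta\sqrt{n\rho}\ge1$, so that $\eta n\ge1$. Given $(A,e)$, the variable $P_{ab}$ has the beta distribution with the parameters in \eqref{eq:collapsed}. Suppose that $\Omega$ occurs and that $e$ has the stated property. Then the mean of $P_{ab}$ is $\hat P_{ab}+O(1/n)=\bar P_{ab}+O(\sqrt{\rho/n})$, and its variance is $O(\rho/n)$. By Chebyshev's inequality,
\[
\max_{a,b}|P_{ab}-\bar P_{ab}|\le\tfrac14\min(\kappa,c_0)\,\delta\rho,
\]
except with conditional probability $C/(\delta^2n\rho)$. In that case the numbers $\logit P_{ab}-\logit\rho$ are bounded, and $|\logit P_{al}-\logit P_{bl}|\ge c\delta$ for the label $l$ that belongs to $a\neq b$. Thus $s_{ik}\ge c\eta\delta$ whenever $e_i\ne e_k$. Apply \eqref{eq:main2} with $s=c\eta\delta$. The exceptional probabilities $2\exp(-n)$ and $C/(\delta^2n\rho)$ are absorbed in the bound.
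\end{proof}

\subsection{Sharpness and overconfidence}
We drop the index $n$ from $\delta_n,\eta_n$ and $\sigma_n$. For $(\rho,\delta)\in[0,1/2]\times[0,\delta_0]$ define $\chi_{\rho,\delta}$ on $[-3,3]$ by
\[
\chi_{\rho,\delta}(0)=\chi_{\rho,\delta}'(0)=0,\qquad \chi_{\rho,\delta}''(u)=\frac1{(1+\delta u)(1-\rho-\rho\delta u)}.
\]
For positive $\rho$ and $\delta$ it equals $\KL(\rho(1+\delta u)\|\rho)/(\rho\delta^2)$. For a $2\times3$ probability matrix $R$ with row sums $f_1,f_2$, put
\[
F_{\rho,\delta}(R)=\frac12\sum_{a,b}f_af_b\,\chi_{\rho,\delta}\Bigl(\frac{(RBR^T)_{ab}}{f_af_b}\Bigr),
\]
where terms with $f_af_b=0$ are zero. This function is jointly continuous in $(\rho,\delta,R)$. Let $R(e,Z)$ be the matrix with entries $n^{-1}\#\{i:e_i=a,\,Z_i=k\}$.

\begin{proof}[Proof of Theorem~\ref{thm:example}]
\emph{Location of the posterior.} Let $F$ be the function $F_{\rho,\delta}$ at the limit of $(\rho_n,\delta_n)$. Uniformly in $e$,
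\[
h(e)=n\sigma^2\bigl(F(R(e,Z))+o(1)\bigr).
\]
By Lemma~\ref{lem:optimum}, among the matrices with column sums $\pi$ the function $F$ is maximized only by
\[
R^*=\begin{pmatrix}\pi_1&0&t\pi_3\\0&\pi_2&(1-t)\pi_3\end{pmatrix}
\]
and by the matrix with these rows exchanged. Fix a small $\zeta>0$, and call $e$ \emph{good} if $R(e,Z)$ is within $\zeta$ of one of the two. Call $Z$ \emph{typical} if its group frequencies are within $\zeta'$ of $\pi$, which fails with exponentially small probability. By compactness, if $\zeta'$ is small and $Z$ is typical, then every labelling that is not good has $h(e)\le\max h-cn\sigma^2$.

Since $|\theta_{ij}|\le C\delta$, we have $\max|W|\le Cn\sigma$ on $\Omega$. As $\eta\sigma^2\to\infty$, and hence $\sigma\to\infty$, Lemma~\ref{lem:expansion} gives, for typical $Z$ and on $\Omega$,
\begin{equation}\label{eq:good}
\Pi(e\text{ is not good}\mid A)\le2^n\exp(-c\eta n\sigma^2+C\eta n\sigma+Cn)\le\exp(-n).
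\end{equation}
Since $\zeta$ is arbitrary, this proves the first assertion.

At $(B_0,\pi_0)$ and $t=1/2$, the averages $(R^*BR^{*T})_{ab}/(f_af_b)$ are $-14/25$ on the diagonal and $18/25$ off it. Taking the neighbourhood, $\delta_0$ and $\zeta$ small, we therefore have, for all good labellings,
\begin{equation}\label{eq:contrast}
n_1,n_2\ge n/3,\qquad \bar P_{12}-\bar P_{11}\ge\rho\delta,\qquad \bar P_{12}-\bar P_{22}\ge\rho\delta.
\end{equation}

\emph{Proof of (i).} Given $Z$, the law of $(A,e)$ is invariant under permutations of the nodes that preserve $Z$. Hence, given $Z$ and $R(e,Z)$, the nodes of the third group with label 1 form a uniformly random subset of the prescribed size, independent of $\tilde e$. Its intersection with any fixed set is hypergeometric. By Hoeffding (1963, Section~6), the size of this intersection deviates from its mean by more than $\zeta n$ with probability at most $2\exp(-2\zeta^2n)$. After the labels have been aligned on the first two groups, $e$ and $\tilde e$ therefore differ at a fraction $u^*+o_P(1)$ of the nodes. Now use \eqref{eq:rand}.

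\emph{Proof of (iii).} The terms $\log\Pi(e)$ and $h(e)$ depend on $e$ only through $R(e,Z)$. If $\eta\sigma\to0$, then $\eta W(e)+\Delta(e)=o(n)$ on $\Omega$, uniformly in $e$. Thus, given $Z$, $A$, $e'$ and $R(e,Z)$, the law of $e$ has a density of at most $\exp(o(n))$ relative to the uniform law used for (i). The exponential deviation bound survives this change of measure, and the argument for (i) applies with $e'$ in place of $\tilde e$.

\emph{Upper bound in (ii).} This follows from \eqref{eq:good}, \eqref{eq:contrast} and Lemma~\ref{lem:separation}. The exponentially small terms are negligible, because $\eta\sigma\le\sqrt n$.

\emph{Lower bound in (ii).} We condition on a typical $Z$, and prove for the draw $e$ that
\begin{equation}\label{eq:sandwich}
cn\sigma-\frac{Cn}\eta\ \le\ \E\,W(e)\ \le\ C\eta n\sigma^2\,\E\,d(e,e')+o(1).
\end{equation}
If $\eta\sigma\to\infty$, this gives $\E\,d(e,e')\ge c/(\eta\sigma)$.

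For the first inequality, note that the entropy of the posterior on labellings is at most $n\log2$. The posterior mean of $\log\Pi(e\mid A)$ is therefore within $n\log2$ of its maximum. By Lemma~\ref{lem:expansion},
\[
\E\,(h+W)(e)\ge\E\max(h+W)-Cn/\eta.
\]
Let $g$ be a labelling that maximizes $h$. It is good. Since $h(e)\le h(g)$, and $h$ depends only on $R(\cdot,Z)$,
\[
\E\,W(e)\ge\E\max\bigl\{W(g'):R(g',Z)=R(g,Z)\bigr\}-Cn/\eta.
\]

Choose at least $cn$ disjoint pairs $(i,k)$ in the third group with $g_i=1$ and $g_k=2$. Exchanging the labels within any of these pairs changes neither $R(g,Z)$ nor $\bar P=\bar P(g)$. The edges from the pair $(i,k)$ to the first two groups contribute to $W$ a centred term that is unaffected by the exchange, plus or minus
\[
Y_{ik}=\frac12\sum_{j:Z_j\ne3}(A_{ij}-A_{kj})\bigl(\logit\bar P_{1g_j}-\logit\bar P_{2g_j}\bigr).
\]
In every pair choose the orientation that contributes $|Y_{ik}|$. These choices are independent of all remaining edges, whose contribution to $W$ thus has mean zero. The summands of $Y_{ik}$ are independent and centred. By \eqref{eq:contrast}, $\E Y_{ik}^2\asymp\sigma^2$, and
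\[
\E Y_{ik}^4\le3(\E Y_{ik}^2)^2+C\delta^4n\rho\le C\sigma^4.
\]
H\"older's inequality gives $\E|Y_{ik}|\ge(\E Y_{ik}^2)^{3/2}/(\E Y_{ik}^4)^{1/2}\ge c\sigma$. Summing over the pairs proves the first inequality in \eqref{eq:sandwich}.

For the second inequality, suppose that $A_{ij}=0$. Let $o_{ij}(e)$ be the factor by which the product in \eqref{eq:collapsed} changes if this edge is added, divided by $(\rho/(1-\rho))^\eta$. With $\Pi_0$ and $\Pi_1$ as in Lemma~\ref{lem:parts},
\begin{align}
\E\,W(e)&=\sum_{i<j}p_{ij}(1-p_{ij})\,\E\bigl[\Pi_1\theta_{ij}-\Pi_0\theta_{ij}\bigr]\nonumber\\
&=\sum_{i<j}p_{ij}\,\E\Bigl[\1\{A_{ij}=0\}\frac{\cov(\theta_{ij},o_{ij}\mid A)}{\E(o_{ij}\mid A)}\Bigr].\label{eq:response}
\end{align}
Let $y$ and $z$ be the arguments of the beta function for the block that contains $(i,j)$, and let $\psi=\Gamma'/\Gamma$. By the mean value theorem, for some $\tau\in(0,\eta)$,
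\[
\log o_{ij}=\eta\bigl(\psi(y+\tau)-\psi(z-\tau)-\logit\rho\bigr).
\]
Here $y\ge\beta_1$ and $z-\tau\ge\beta_2$, and $\psi(y)=\log y+O(1/y)$. Hence $|\log o_{ij}|\le C\log n$ always. For good $e$ and on $\Omega$,
\[
|\log o_{ij}|\le C\eta\Bigl(\delta+\frac1{\sqrt{n\rho}}+\frac1{\eta n^2\rho}\Bigr)\le C\eta\delta.
\]
In particular, the denominator in \eqref{eq:response} is bounded away from zero on $\Omega$. Write the covariance as $\frac12\E[(\theta_{ij}-\theta'_{ij})(o_{ij}-o'_{ij})\mid A]$. By \eqref{eq:good}, the complement of $\Omega$ and the labellings that are not good contribute at most $n^C\exp(-n)$. Thus
\[
\E\,W(e)\le C\rho\eta\delta\;\E\Bigl[\1\{e,e'\text{ good}\}\sum_{i<j}|\theta_{ij}(e)-\theta_{ij}(e')|\Bigr]+o(1).
\]

Exchanging the labels of $e'$ if necessary, we may suppose that $e$ and $e'$ differ at a fraction $u\le1/2$ of the nodes. By \eqref{eq:rand}, $u\le d(e,e')$. At most $un^2$ pairs contain such a node, and each contributes at most $C\delta$. Because all classes have at least $n/3$ nodes, $|\bar P_{ab}(e)-\bar P_{ab}(e')|\le C\rho\delta u$, so that every other pair contributes at most $C\delta u$. The sum is therefore at most $C\delta n^2d(e,e')$. This proves \eqref{eq:sandwich}.

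\emph{Credible balls.} Some labelling has posterior mean distance to $e$ at most $\E[d(e,e')\mid A]$. By Markov's inequality a credible ball has radius at most $\E[d(e,e')\mid A]/(1-\ell)$. Its enlarged radius thus tends to zero in probability.

On the other hand, the argument for (i) applies with $e^\circ$ in place of $\tilde e$. It shows that $e$ and $e^\circ$ agree on a fraction at least $1/3-o_P(1)$ of the third group, and also disagree on such a fraction. By \eqref{eq:rand} there is $c>0$ with $\PP(d(e,e^\circ)\le c)\to0$. If the enlarged ball has radius at most $c/2$ and contains $e^\circ$, then the set $\{e:d(e,e^\circ)\le c\}$ has posterior mass at least $\ell$. This has probability at most $\PP(d(e,e^\circ)\le c)/\ell$, which tends to zero.
\end{proof}

\begin{lem}\label{lem:optimum}
Parametrize the matrices with column sums $\pi$ by $R_{1k}=\pi_kr_k$, with $r\in[0,1]^3$. If $(B,\pi,\delta)$ is sufficiently close to $(B_0,\pi_0,0)$, then for every $\rho\in[0,1/2]$ the maximizers of $F_{\rho,\delta}$ are exactly $r=(1,0,t)$ and $r=(0,1,1-t)$, for some $t$. This $t$ tends to $1/2$ as $(B,\pi,\delta)\to(B_0,\pi_0,0)$, uniformly in $\rho$.
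\end{lem}

\begin{proof}
First take $(B,\pi,\delta)=(B_0,\pi_0,0)$, so that $(1-\rho)\chi_{\rho,\delta}(u)=u^2/2$. Then $G=4(1-\rho)F_{\rho,\delta}$ is the squared Hilbert--Schmidt norm of the $2\times2$ kernel of block averages, under the weights $f_1,f_2$. Write $f=f_1$, and expand the kernel in the orthonormal basis formed by the constant function and the standardized indicator of label 1. This gives
\[
G=\Bigl(\frac2{25}\Bigr)^2+(y-2z)^2+\frac8{25}z,\qquad
y=\frac{4(r_1-r_2)^2}{25f(1-f)},\qquad z=\frac{(r_3-f)^2}{25f(1-f)}.
\]
If $f\in\{0,1\}$, then $G=(2/25)^2$, so we may assume that $0<f<1$. The variance of $r$ under $\pi_0$ is at most $f(1-f)$. The Cauchy--Schwarz inequality therefore gives $z\le\pi_3(1-\pi_3)=4/25$.

Let $\bar r=(r_1+r_2)/2$. Replacing $r$ by $1-r$ if necessary, assume that $\bar r\le1/2$. Since $r_3-f=4(f-\bar r)$ and $|r_1-r_2|\le2\bar r$,
\[
\frac{16}{25}+z=\frac{16\bigl(\bar r^2+f(1-2\bar r)\bigr)}{25f(1-f)}\ge y,
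\]
with equality if and only if $\{r_1,r_2\}=\{0,1\}$. As also $2z<16/25-z$, it follows that $|y-2z|\le16/25-z$, with the same case of equality. Hence
\[
G\le\Bigl(\frac2{25}\Bigr)^2+\Bigl(\frac{16}{25}\Bigr)^2-z\Bigl(\frac{24}{25}-z\Bigr),
\]
with equality exactly when $\{r_1,r_2\}=\{0,1\}$. The only maximizers are thus $(1,0,1/2)$ and $(0,1,1/2)$. At the first of these, $z$ and $f(1-f)$ have zero gradient, so that $\partial G/\partial r_1>0$ and $\partial G/\partial r_2<0$. The last display, which is an equality along $(1,0,r_3)$, gives $\partial^2G/\partial r_3^2<0$.

As $(B,\pi,\delta)\to(B_0,\pi_0,0)$, the function $4(1-\rho)F_{\rho,\delta}$ converges to $G$ uniformly on $[0,1]^3$, and with two derivatives near $(1,0,1/2)$. The convergence is uniform in $\rho$. Up to the symmetry $r\mapsto1-r$, all its maximizers therefore lie in an arbitrarily small box around $(1,0,1/2)$, on which the three strict inequalities persist. The first two force $r_1=1$ and $r_2=0$, and the third makes $r_3$ unique.
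\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}\small
\item Aizenman, M., Lebowitz, J.\,L. and Ruelle, D. (1987). Some rigorous results on the Sherrington--Kirkpatrick spin glass model. \emph{Comm. Math. Phys.} 112.
\item Aminian, G., Bu, Y., Toni, L., Rodrigues, M. and Wornell, G. (2021). An exact characterization of the generalization error for the Gibbs algorithm. \emph{Adv. Neural Inf. Process. Syst.} 34.
\item Bates, E. and Chatterjee, S. (2020). Localization in Gaussian disordered systems at low temperature. \emph{Ann. Probab.} 48.
\item Berk, R.\,H. (1966). Limiting behavior of posterior distributions when the model is incorrect. \emph{Ann. Math. Statist.} 37.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities.} Oxford University Press.
\item Cerqueira, A. and Leonardi, F. (2023). Optimal recovery by maximum and integrated conditional likelihood in the general stochastic block model. arXiv:2311.10153.
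\item Cerqueira, A., Leonardi, F. and Matias, C. (2026). Sharp penalization for stochastic block model order estimation. arXiv:2612.10641.
\item Geiger, B.\,C. and Amjad, R.\,A. (2016). Hard clusters maximize mutual information. arXiv:1608.04872.
\item Gr\"unwald, P. and van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. \emph{Bayesian Anal.} 12.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\item Holland, P.\,W., Laskey, K.\,B. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. \emph{Social Networks} 5.
\item Huggins, J.\,H. and Miller, J.\,W. (2023). Reproducible model selection using bagged posteriors. \emph{Bayesian Anal.} 18.
\item Kleijn, B.\,J.\,K. and van der Vaart, A.\,W. (2006). Misspecification in infinite-dimensional Bayesian statistics. \emph{Ann. Statist.} 34.
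\item Kleijn, B.\,J.\,K. and van Waaij, J. (2018). Asymptotic uncertainty quantification for communities in sparse planted bi-section models. arXiv:1810.09533.
\item Labarthe, A. (2026). Bayesian latent space models for graphs are misspecified: toward robust inference via generalized posteriors. arXiv:2605.18927.
\item Peixoto, T.\,P. (2021). Revealing consensus and dissensus between network partitions. \emph{Phys. Rev. X} 11.
\item Snijders, T.\,A.\,B. and Nowicki, K. (1997). Estimation and prediction for stochastic blockmodels for graphs with latent block structure. \emph{J. Classification} 14.
\item van der Pas, S.\,L. and van der Vaart, A.\,W. (2016). Bayesian community detection. arXiv:1608.04242.
\item Wade, S. and Ghahramani, Z. (2018). Bayesian cluster analysis: point estimation and credible balls. \emph{Bayesian Anal.} 13.
\item Wang, Y.\,X.\,R. and Bickel, P.\,J. (2017). Likelihood-based model selection for stochastic block models. \emph{Ann. Statist.} 45.
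\item Yang, Z. and Zhu, T. (2018). Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees. \emph{Proc. Natl. Acad. Sci. USA} 115.
\item Zhang, A.\,Y. and Zhou, H.\,H. (2016). Minimax rates of community detection in stochastic block models. \emph{Ann. Statist.} 44.
\item Zhang, P. and Moore, C. (2014). Scalable detection of statistically significant communities and hierarchies, using message passing for modularity. \emph{Proc. Natl. Acad. Sci. USA} 111.
\end{list}

\end{document}
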